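# The Exact Price of Frame Stacking and Frame Skipping for Continuous-time Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study frozen policies that see the current state and $k$ past states, taken every $m$ samples, and nothing else. The plant is a continuous-time linear system with Brownian noise and quadratic cost. It is sampled with period $h$ and drawn once per episode from a domain randomization distribution. For closely spaced frames, we determine the optimal regret per unit time, including its leading constants. For a distribution with a density it is $\alpha h+\beta(\log\tau)/\tau$, where $\tau=kmh$ is the duration of the stack. For an arbitrary distribution, the second term is given by a weighted entropy of the optimal gain conditional on the optimal closed loop. The policy attaining this bound identifies the plant once and then stores its estimate in the plant's own motion, as a faint watermark. As a consequence, the best regret per unit time with $k$ frames is asymptotically $\sqrt{2\alpha\beta\log k/k}$ without skipping. With skipping it is $1/k$, up to logarithmic factors.

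## 1 Introduction

An agent trained with domain randomization must adapt to its environment after its weights have been frozen. Often its only means of doing so is a stack of past observations.

Li et al. [1] prove a regret bound for online control of sampled continuous-time linear systems and draw from it a design rule, *Stack & skip*: give the policy several past states, spaced several samples apart. Their experiments support this rule, and they observe that its benefits are poorly understood. Their theorem, however, concerns a controller that knows the dynamics and keeps updating its parameters. The agent in their experiments does neither, and it does not see its own past actions. This raises the following question:

> *What is the smallest regret that a frozen stack-and-skip policy can achieve, and how does it depend on the stack, the skip and the sampling rate?*

The difficulty is that good control erases the evidence on which it is based. Once the policy applies the optimal gain $K$, the states reveal essentially only the closed loop $A-BK$. Plants with the same optimal closed loop can require different gains. If the policy identified the plant afresh in every window of duration $\tau$, the square-root law of adaptive control would suggest a loss of $\tau^{-1/2}$ per unit time.

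We answer the question for linear-quadratic systems, and the loss is much smaller. The policy can use the plant to send its estimate to its own future steps. We compute the exact cost of this communication and prove that no policy can avoid it.

## 2 Related Works

**Online Continuous Control.** Li et al. [1] treat known dynamics with adversarial disturbances. Zhou, Li and Zhang [2] obtain $O(\sqrt T)$ regret for unknown dynamics with Brownian noise, by estimating the plant and storing a gain. We use their noise model and their explore-then-commit structure, and recover the same rate without any stored variable. The failure of closed-loop identification is classical [3] and underlies the $\sqrt T$ lower bounds of [4, 5].

**Domain Randomization.** Chen et al. [6] and Hu et al. [7] prove square-root sim-to-real gaps for policies with access to the history. Fujinami et al. [8] study policy gradient over history-dependent classes for randomized LQR. To our knowledge, these works do not determine the optimum over all nonlinear policies with a given stack and skip.

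**Memory and Signalling.** Decision rules with a finite window go back to Robbins [9]. Using the environment as memory appears in [10], and signalling through control in [11]. Han, Kostina and Hassibi [12] prove an $\Omega(\log T)$ communication bound for online LQR by recovering the gain from the actions. Lemma 6 uses the same idea. Our cost per nat is the reciprocal of a capacity per unit cost [13]. The algorithm borrows rare high-power corrections from feedback coding [14]. Its signal resembles the watermarks of [15] and, in being keyed to the current context, those of [16]. The additional difficulty here is that the sender knows its message only by decoding its own past signal.

## 3 Problem Setting

### 3.1 Continuous-time Linear Systems

At the start of an episode, $\theta=(A,B)$ is drawn from a known distribution $\mu$ and is not revealed. The state follows
$$dx_t=(Ax_t+Bu_t)\,dt+dw_t,\qquad x_0=0,$$
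where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^p$, and $w$ is a standard Brownian motion. Fix $Q,R\succ0$ and write $\|u\|_R^2=u^\top Ru$. The cost is
$$J_T=\mathbb E\int_0^T\big(\|x_t\|_Q^2+\|u_t\|_R^2\big)\,dt .$$
Expectations include the draw of $\theta$.

### 3.2 Assumptions

**Assumption 1.** The support $\Theta$ of $\mu$ is compact, $B\neq0$ on $\Theta$, and there is a gain $K_0$ such that $A-BK_0$ is Hurwitz for all $\theta\in\Theta$.

Let $P$ be the stabilizing solution of $A^\top P+PA-PBR^{-1}B^\top P+Q=0$. The optimal gain and closed loop are
$$K=R^{-1}B^\top P,\qquad F=A-BK .$$
By the implicit function theorem, these are analytic in $\theta$. Conversely, $(F,K)$ determines $P$ through $F^\top P+PF+Q+K^\top RK=0$, and then $B=P^{-1}K^\top R$ and $A=F+BK$. Thus $\theta\mapsto(F,K)$ is a diffeomorphism onto its image and is bi-Lipschitz on $\Theta$.

Constants $c,C>0$ depend only on $(\Theta,K_0,Q,R)$. By compactness, $\|e^{tF}\|\le Ce^{-ct}$.

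### 3.3 Stack-and-skip Policy

Let $h$ be the sampling period, and call its nonnegative multiples *grid times*. The frame spacing is $\Delta=mh$ and the duration of the stack is $\tau=k\Delta$.

**Definition 1.** A $(k,m,h)$-policy chooses at each grid time
$$u_t=\pi(x_t,x_{t-\Delta},\dots,x_{t-k\Delta})$$
and holds this action for time $h$. Frames at negative times are a blank symbol. The map $\pi$ is measurable and may use fresh randomness at each step.

### 3.4 Regret Formulation

We compare with the controller $u_t=-Kx_t$, which knows $\theta$ and acts continuously:
$$\mathrm{Regret}(\pi)=J_T(\pi)-J_T(K),\qquad \mathrm{Reg}(T,k,m,h)=\inf_\pi\mathrm{Regret}(\pi).$$

Write $[Z]_\sigma=\lfloor\sqrt\sigma Z\rfloor$, taken entrywise, for the cell of side $\sigma^{-1/2}$ containing a matrix $Z$.

**Definition 2.** Let $\imath_\sigma(\theta)=-\log\mu([K]_\sigma\mid[F]_\sigma)$, the conditional probability being evaluated at the cells of $\theta$. Set
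$$\alpha=\tfrac12\mathbb E\operatorname{tr}(K^\top RK),\qquad \omega(\theta)=\min_{\|B\nu\|=1}\|\nu\|_R^2,\qquad \mathcal I(\sigma)=\mathbb E[\omega\,\imath_\sigma].$$

Here $\imath_\sigma$ is the information about the gain that the closed loop does not supply, and $\omega$ is the cost of a unit of drift. We have $\alpha>0$. The function $\omega=1/\lambda_{\max}(BR^{-1}B^\top)$ is positive and Lipschitz on $\Theta$. Counting cells gives $\mathbb E\,\imath_\sigma\le C\log\sigma$ for $\sigma\ge2$.

## 4 Algorithm Design

The policy first estimates the plant while its stack is filling, and rounds the estimate to a message. It then adds a small function of the current state to its action, with a different function for each message. Once the stack is full, it recovers the message by correlation and continues to send it. Whenever a rival message comes close, it raises the amplitude.

Fix $\delta\in(0,1/10]$. We discard old frames if necessary so that $\tau h\le\log^2(1/h)$. Put
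$$\Lambda=\log T,\qquad \epsilon=\tau^{-1/2},\qquad \rho=\Lambda^{-24},\qquad \bar a=\Lambda^4,\qquad r_0=\sqrt{C_1\log\Lambda},$$
where $C_1$ is a large constant. Let $N$ be $\min\{\sqrt T,\delta\tau\}$ rounded up to a multiple of $\Delta$, and let $W=\tau-2N$.

**Definition 3 (Messages).** Let $\mathcal S$ be the set of values of $([F]_\tau,[K]_\tau)$ on $\Theta$. For each $s\in\mathcal S$, choose a representative $\theta_s\in\Theta$, with matrices $B_s,K_s,F_s$. Let $\nu_s$ attain $\omega(\theta_s)$, and put $q_s=B_s\nu_s$.

Let $\lambda_s^0$ be the probability of $s$ given its $F$-cell, or zero if that cell is null. Define
$$\lambda_s=\max\Big\{|\mathcal S|^{-1},\ \max_{\|\theta_{s'}-\theta_s\|\le\Lambda^3\epsilon}\lambda^0_{s'}\Big\},\qquad b_s=\sqrt{2\log(1/\lambda_s)} .$$

In the range of Theorem 1, $|\mathcal S|\le T^C$, so $b_s\le C\sqrt\Lambda$.

**Definition 4 (Watermarks).** The functions $f_s:\mathbb R\to[-1,1]$ are $\rho$-periodic and $C\rho^{-5}$-Lipschitz. Their averages over a period satisfy
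$$\overline{f_s}=0,\qquad \overline{f_s^2}\ge1-\rho,\qquad |\overline{f_sf_{s'}}|\le\rho\quad(s\ne s').\tag{1}$$
For a state $x$, we write $f_s(x)$ for the value at its first coordinate.

Such functions exist for large $T$. Take $L=\lceil\rho^{-3}\rceil$. Hoeffding's inequality gives $|\mathcal S|$ vectors in $\{\pm1\}^L$ whose pairwise inner products have absolute value at most $\rho L$. Append to each vector its negative, and place the signs on $2L$ equal subintervals of a period. On each subinterval, multiply by a trapezoid that vanishes at the ends and equals one outside a fraction $\rho$.

The action for message $s$ and amplitude $a$ is
$$u_t=-K_sx_t+aW^{-1/2}f_s(x_t)\,\nu_s.\tag{2}$$

**Definition 5 (Scores).** At a grid time $t\ge\tau$, let sums run over $r=t-W,t-W+\Delta,\dots,t-\Delta$. Put $\Phi(F)=(e^{\Delta F}-I)/\Delta$ and
$$\hat F_t=\Big(\sum_r(x_{r+\Delta}-x_r)x_r^\top\Big)\Big(\Delta\sum_rx_rx_r^\top\Big)^{\dagger}.$$
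The score and margin of a message are
$$U_t(s)=\frac1{\sqrt W}\sum_rf_s(x_r)\big\langle q_s,\;x_{r+\Delta}-x_r-\Delta\hat F_tx_r\big\rangle-b_s-\frac{\|\hat F_t-\Phi(F_s)\|}{\Lambda^{10}\epsilon},$$
$$D_t(s)=U_t(s)-\max\Big\{0,\max_{s'\ne s}U_t(s')\Big\}.$$
The amplitude $a(s,D)$ equals $\bar a$ for $D\le1$, equals $b_s+3r_0$ for $D\ge2$, and is linear in between.

The blanks tell the policy whether $t<\tau$, and in that case they give $i=\lfloor t/\Delta\rfloor$. Call a step with $t=i\Delta<\tau$ a *lead step*. Almost surely, these are exactly the steps before $\tau$ whose oldest nonblank frame is zero. Hence the following is a single deterministic function of the stack.

**Algorithm 1: Watermarked stack-and-skip control**

1. For $t<N$, use $u_t=-K_0x_t+\mathbf e_i$, where $\mathbf e_i$ cycles through the standard basis of $\mathbb R^p$.
2. At lead steps $t\ge N$, compute the least-squares estimate $\hat\theta\in\Theta$ from $x_0,x_\Delta,\dots,x_N$ (Appendix F). Let $s$ be its message.
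3. For $N\le t<2N$, use $u_t=-K_0x_t$. At the first $\lceil\log_2|\mathcal S|\rceil$ lead steps of this period, add the pulse $\Lambda^2\sqrt\Delta\,h^{-1}\nu_s$ if the corresponding bit of $s$ is one.
4. For $2N\le t<\tau$, use (2) with $a=\bar a$. Non-lead steps read the bits of $s$ by testing whether the corresponding frame increments have norm above $\Lambda^2\sqrt\Delta/2$. An invalid code is replaced by a fixed message.
5. For $t\ge\tau$, choose $s$ maximizing $U_t$, and use (2) with $a=a(s,D_t(s))$.
6. In all cases, clip $u_t+K_0x_t$ to norm at most $T$.

## 5 Main Result

**Theorem 1.** Under Assumption 1, for every $\delta>0$ there are $C_\delta,T_\delta$ with the following property. Suppose that $T\ge T_\delta$ and
$$h\ge T^{-1/2},\qquad mh\le(\log T)^{-300},\qquad \tau=kmh\ge(\log T)^{300}.$$
Put $\mathcal E=\alpha h+2\mathcal I(\tau)/\tau$. Then
$$\left|\frac{\mathrm{Reg}(T,k,m,h)}T-\mathcal E\right|\le\delta\mathcal E+C_\delta\left(\frac{\log\log T}\tau+\frac1{\sqrt T}\right).$$
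The upper bound is attained by Algorithm 1.

The first term of $\mathcal E$ is the cost of holding the action. The second says that each nat of missing information costs $2\omega$, and must be paid for again every $\tau$ units of time. The stack and the skip enter only through their product. The exponent 300 has not been optimized.

Our second theorem limits what any skip can achieve.

**Theorem 2.** Under Assumption 1, there is $h_0>0$ such that for all large $T$, all $h\le h_0$, $k\ge2$ and $m\ge1$,
$$\frac{\mathrm{Reg}(T,k,m,h)}T\ge\frac{c\,\mathcal I(k)-C}{k}-\frac C{\sqrt T}.$$

Both lower bounds remain true if the policy is also given the current time.

**Challenge and Proof Sketch.** Regret is essentially the energy of the deviation $v_t=u_t+Kx_t$. If this energy is small, the stack must determine $K$ accurately. Given $F$, however, the states gain information at rate at most about $\frac12\|Bv_t\|^2\le\|v_t\|_R^2/(2\omega)$. This gives the lower bound.

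For the upper bound, there are about $e^{\imath_\tau}$ rival messages with the same closed loop. Their largest noise score is about $\sqrt{2\imath_\tau}$, so this amplitude wins most of the time and has the required cost. That is not sufficient, because the policy retransmits whatever it decodes and an error can persist. Raising the amplitude permanently would lose the constant. We use the fact that scores change slowly as the window slides, so an approaching rival is seen before it wins. A short boost prevents the error, and boosts are rare enough to cost only a lower-order term.

## 6 Impact of Frame Stack and Frame Skip

We first evaluate $\mathcal I$ for the usual randomization distributions.

**Proposition 3.** Suppose that $\theta$ is a $C^1$ function of a random vector $z$ with a density. Suppose that the Jacobians of $z\mapsto\theta$ and $z\mapsto F$ have constant ranks $d_1$ and $d_2$ on an open set of full probability. Then
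$$2\mathcal I(\tau)=(\beta+o(1))\log\tau,\qquad \beta=(d_1-d_2)\,\mathbb E\,\omega .$$

This covers every analytic family with parameters drawn uniformly from a box. If $\mu$ itself has a density, then $d_1-d_2=np$.

For example, a scalar plant with $Q=R=1$ has $F=-\sqrt{A^2+B^2}$. All plants on a circle therefore share their optimal closed loop, and any density gives $\beta=\mathbb EB^{-2}$. A mass on a spring with randomized mass, damping and stiffness also has $\beta>0$, since $d_1=3$ while $F$ has only two free entries.

**Corollary 4.** Suppose that $\beta>0$ and $k=\lfloor T^{\gamma}\rfloor$, and let $h$ range over $[T^{-1/2},h_0]$.

1. *Without skipping.* If $0<\gamma<1$, then
$$\inf_h\mathrm{Reg}(T,k,1,h)=(1+o(1))\,T\sqrt{\frac{2\alpha\beta\log k}{k}},$$
and the optimal period is asymptotic to $\sqrt{\beta\log k/(2\alpha k)}$.
2. *With skipping.* If $0<\gamma<1/2$, then
$$\Omega\Big(\frac{T\log T}k\Big)\le\inf_{m,h}\mathrm{Reg}(T,k,m,h)\le O\Big(\frac{T(\log T)^{301}}k\Big).$$

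Acting quickly while stacking slowly therefore squares the achievable error, up to logarithms. This quantifies the separation of time scales advocated in [1]. Theorem 1 also gives total regret $O(\sqrt T)$ at $h=T^{-1/2}$ and $\tau\asymp\sqrt T\log T$, for every $\mu$.

## 7 Conclusion, Limitations and Future Directions

A frozen stack-and-skip policy pays for holding its action and for remembering the part of its gain that its own behaviour does not reveal. We have determined both costs.

The results concern Brownian noise and quadratic costs, and do not cover the adversarial disturbances of [1]. They are asymptotic, so they make no numerical prediction for very short stacks. We ran no experiments and do not claim that standard training finds Algorithm 1. Two questions remain open: the exact constant when the frame spacing is of order one, and the precise memory cost when $\mathcal I$ is bounded.

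---

Throughout the appendix, $\delta\le1/10$ is fixed, $T$ is large, and $v_t=u_t+Kx_t$. Sums over $t$ run over grid times. The filtration $\mathcal F_t$ contains $\theta$ and the noise and actions up to time $t$. An event is *negligible* if its probability is at most $T^Ce^{-c\Lambda^2}$. The lemmas used in Appendix A, and their notation, are stated in Appendix B.

## A Proof of Theorems 1 and 2

**Proof of Theorem 1.** First suppose that $\tau h\le\log^2(1/h)$. Then
$$h\le\Lambda^2\epsilon^2,\qquad \tau\le\Lambda^2\sqrt T,\qquad N\ge\tau/\Lambda^2,\qquad \max\{\epsilon,\sqrt\Delta\}\le\Lambda^{-150}.\tag{3}$$
Lemmas 5(b), 8 and 9 give the upper bound, with $C\delta$ in place of $\delta$.

For the lower bound, we may assume that $\mathrm{Regret}(\pi)\le T$. Take $G$ and $Y_t$ from Lemma 7(a), and let all cells have resolution $\tau$. For each value $g$,
$$H([K]\mid G=g)\le I(\theta;Y_t\mid G=g)+H([K]\mid Y_t,G=g).$$
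Multiply by $\omega(\theta_g)$ and average over $g$ and $t$. Lemmas 6 and 7(a), together with $C\log(2+y)\le\delta y/2+C_\delta$, give
$$\mathbb E\big[-\omega(\theta_G)\log\mu([K]\mid G)\big]\le(1+2\delta)\,\tau\mathcal V/2+C_\delta.\tag{4}$$

Write $j=\lfloor\Lambda\theta\rfloor$. Since $\mu([K]\mid[F],j)\le\mu([K]\mid[F])/\mu(j\mid[F])$,
$$-\log\mu([K]\mid G)\ge\imath_\tau+\log\mu(j\mid[F]).$$
We have $H(j)\le C\log\Lambda$, $|\omega(\theta_G)-\omega(\theta)|\le C/\Lambda$ and $\mathbb E\,\imath_\tau\le C\Lambda$. So the left side of (4) is at least $\mathcal I(\tau)-C\log\Lambda$. Substituting the resulting bound on $\mathcal V$ into Lemma 5(a) proves the lower bound.

Now suppose that $\tau h>\log^2(1/h)$. Then $\mathcal I(\tau)/\tau=o(h)$, so Lemma 5(a) alone gives the lower bound. The algorithm shortens its stack to a duration $\tau'\sim h^{-1}\log^2(1/h)$. For this duration, $(\mathcal I(\tau')+\log\Lambda)/\tau'=o(h)$, and the first case gives the upper bound. Rescaling $\delta$ completes the proof. ∎

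**Proof of Theorem 2.** Again assume that $\mathrm{Regret}(\pi)\le T$. Lemma 5(a) with $\delta=1/10$ gives $\mathcal V\le2\mathcal R$. By Lemmas 6 and 7(b),
$$c\,\mathcal I(k)\le H([K]_k\mid[F]_k)\le Ck\mathcal R+C+C\log(2+k\mathcal V)\le C'k\mathcal R+C'.$$
Now apply the upper bound on $\mathcal R$ in Lemma 5(a). ∎

## B Key Lemmas

The first lemma separates the cost of holding an action from the cost of choosing it.

**Lemma 5.** Let $h$ be sufficiently small, depending on $\delta$.

(a) Suppose that $\mathrm{Regret}(\pi)\le T$. Put $T_1=T-\sqrt T$ and
$$\mathcal R=\frac1T\,\mathbb E\int_0^{T_1}\|v_t\|_R^2\,dt,\qquad \mathcal V=\frac hT\sum_{t\le T_1-1}\mathbb E\|v_t\|_R^2 .$$
Then
$$(1-\delta)(\alpha h+\mathcal V)\le\mathcal R\le\mathrm{Regret}(\pi)/T+C/\sqrt T.$$
The averages of $\mathbb E\|x_t\|^2$ over $[0,T_1]$, and over its grid times, are at most $C$.

(b) Every policy satisfies $\mathrm{Regret}(\pi)\le(1+\delta)\big(\alpha hT+h\sum_{t<T}\mathbb E\|v_t\|_R^2\big)+C$.

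The next two lemmas are in the setting of Lemma 5(a). Put $\ell=h\lceil1/h\rceil\in[1,2]$, and let $\operatorname{avg}$ denote the average over grid times $t\le T_1-2n-1$.

**Lemma 6.** Let $Y_t$ be a collection of states containing the stacks at times $t+\ell,\dots,t+n\ell$. For every $\sigma\ge2$,
$$\operatorname{avg}H([K]_\sigma\mid Y_t)\le C\log(2+\sigma\mathcal V).$$

**Lemma 7.** (a) Assume the hypotheses of Theorem 1 and (3). Let $Y_t$ consist of the states at all grid times in $[(t-\tau)_+,t+n\ell]$. Let $G=([F]_\tau,\lfloor\Lambda\theta\rfloor)$, and choose a representative $\theta_g\in\Theta$ for each value $g$. Then
$$\operatorname{avg}\sum_g\mathbb P(G=g)\,\omega(\theta_g)\,I(\theta;Y_t\mid G=g)\le(1+\delta)\,\tau\mathcal V/2+C_\delta .$$

(b) For arbitrary $k\ge2$ and $m$, let $Y_t$ consist of just the $n$ stacks in Lemma 6. Then
$$\operatorname{avg}I(\theta;Y_t\mid[F]_k)\le Ck\mathcal R+C.$$

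The last two lemmas concern Algorithm 1, under the hypotheses of Theorem 1 and (3). Here $s$ is the message computed by the lead steps.

**Lemma 8.** We have $\mathbb E\|\theta_s-\theta\|^2\le C/N$ and $h\sum_{t<2N}\mathbb E\|v_t\|_R^2\le C\sqrt T$. Outside a negligible event in $\mathcal F_{2N}$, every step in $[2N,\tau)$ obtains $s$, and
$$\|\theta_s-\theta\|\le C\Lambda^2\epsilon,\qquad b_s^2\le2\imath_\tau(\theta),\qquad \|x_{2N}\|\le\Lambda .$$

**Lemma 9.**
$$h\sum_{2N\le t<T}\mathbb E\|v_t\|_R^2\le(1+C\delta)\frac{2T\mathcal I(\tau)}\tau+C_\delta\Big(\frac{T\log\Lambda}\tau+\sqrt T\Big).$$

## C Proof of Lemma 5

Let $S(t)=\mathbb E\int_0^t\|v_r\|_R^2\,dr$. Itô's formula and the Riccati equation give
$$J_t(\pi)=t\,\mathbb E\operatorname{tr}P-\mathbb E\|x_t\|_P^2+S(t),\qquad J_T(K)=T\,\mathbb E\operatorname{tr}P+O(1).\tag{5}$$
Since $dx=(Fx+Bv)\,dt+dw$,
$$\mathbb E\|x_t\|^2\le C+C\int_0^te^{-c(t-r)}\,\mathbb E\|v_r\|^2\,dr.\tag{6}$$

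For a grid time $t$ and $0\le r<h$, we have $v_{t+r}=v_t+K(x_{t+r}-x_t)$. Given $\mathcal F_t$, the state increment has mean $O(h)(\|x_t\|+\|v_t\|)$ and covariance $rI+O(h^2)$. Integrating over $r$ and applying Young's inequality gives, for small $h$,
$$\Big|\frac{S(t+h)-S(t)}h-\alpha h-\mathbb E\|v_t\|_R^2\Big|\le\frac\delta4\,\mathbb E\|v_t\|_R^2+C_\delta h^2\big(1+\mathbb E\|x_t\|^2\big).$$
Multiply by $h$ and sum up to a grid time $T'$. By (6), the last terms total at most $C_\delta h^2(T'+S(T'))$, which can be absorbed for small $h$. Hence $S(T')$ is within a factor $1\pm\delta/2$ of
$$\alpha hT'+h\sum_{t<T'}\mathbb E\|v_t\|_R^2 .$$
This gives the lower bound on $\mathcal R$. It also gives (b), since (5) implies $\mathrm{Regret}(\pi)\le S(T)+C$.

If $\mathrm{Regret}(\pi)\le T$, then $\int_0^T\mathbb E\|x_t\|_P^2\,dt\le CJ_T\le CT$. So some $t\in[T_1,T]$ has $\mathbb E\|x_t\|_P^2\le C\sqrt T$. Applying (5) at this time, with $J_t\le J_T$, yields $S(T_1)\le\mathrm{Regret}(\pi)+C\sqrt T$. The bounds on the state follow from (6). ∎

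## D Proof of Lemma 6

We use the following form of Girsanov's inequality (see [17]). If $w$ is a Brownian motion and $\phi$ is a progressively measurable drift, then
$$\mathrm{KL}\Big(\mathrm{law}\big(w+\textstyle\int_0^\cdot\phi_r\,dr\big)\,\Big\|\,\mathrm{law}(w)\Big)\le\tfrac12\,\mathbb E\displaystyle\int\|\phi_r\|^2\,dr.\tag{7}$$

Let $X=[x_{t+\ell},\dots,x_{t+n\ell}]$. Suppose for a moment that $x$ continues after time $t$ as a Brownian motion. Then $|\det X|$ is the product of the distances of each column from the span of the earlier columns. Conditionally on those columns, each distance dominates the absolute value of a Gaussian of variance $\ell\ge1$. Hence $\mathbb E|\det X|^{-1/2}\le C$, uniformly in $x_t$.

For the actual process, (7) and the entropy inequality $\mathbb E_{\mathsf P}Z\le\mathrm{KL}(\mathsf P\|\mathsf Q)+\log\mathbb E_{\mathsf Q}e^Z$ give
$$\mathbb E\log^+\frac1{|\det X|}\le C+\mathbb E\int_t^{t+n\ell}\|Fx_r+Bv_r\|^2\,dr .$$
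Since $\|X^{-1}\|\le\|X\|^{n-1}/|\det X|$, Lemma 5 implies $\operatorname{avg}\mathbb E\log(1+\|X^{-1}\|)\le C$.

Given $Y_t$, run the policy on the $n$ stacks with new randomness, and collect the actions as the columns of $U$. Each column has the same joint law with $\theta$ and its stack as the true action. Thus $\operatorname{avg}\mathbb E\|U+KX\|^2\le C\mathcal V$. The estimate $\hat K=-UX^{-1}$ is independent of $\theta$ given $Y_t$, and
$$\|\hat K-K\|\le\|U+KX\|\,\|X^{-1}\|.$$

A random integer matrix $Z$ of size $p\times n$ satisfies $H(Z)\le C+C\,\mathbb E\log(1+\|Z\|)$, by comparison with the law proportional to $(1+\|z\|)^{-np-1}$. Therefore
$$H([K]_\sigma\mid Y_t)\le H([K]_\sigma-[\hat K]_\sigma)\le C+C\,\mathbb E\log\big(1+\sqrt\sigma\|U+KX\|\big)+C\,\mathbb E\log\big(1+\|X^{-1}\|\big).$$
Average over $t$ and apply Jensen's inequality. ∎

## E Proof of Lemma 7

Let $F'$ be the optimal closed loop of some plant in $\Theta$, and write
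$$dx=(F'x+\phi)\,dr+dw,\qquad \phi=Bv+(F-F')x.$$
For $t'<t$, let $\mathsf Q_{t-t'}$ be the transition kernel of this equation with $\phi=0$. We claim that
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(x_t\mid\mathcal F_{t'})\,\big\|\,\mathsf Q_{t-t'}(x_{t'},\cdot)\big)\le C\int_{t'}^te^{-c(t-r)}\,\mathbb E\|\phi_r\|^2\,dr.\tag{8}$$
For $t-t'\le1$, this follows from (7) and data processing. Otherwise, put $y=\int_{t'}^{t-1}e^{(t-r)F'}\phi_r\,dr$. Replace the drift by zero before $t-1$, and by $\phi_r+e^{-(t-r)F'}y$ afterwards. The new drift is adapted and produces the same $x_t$. Applying (7) to it, and Cauchy–Schwarz to $y$, proves (8).

Mutual information is at most the mean relative entropy to any fixed reference law. For a Markov reference, we expand this by the chain rule. By convexity, we may then condition each transition on the full past.

**Part (b).** Take $F'$ to be a representative of the cell $[F]_k$, and use the process with $\phi=0$, started at zero, as reference. There are at most $n(k+1)$ observation times, at fixed offsets from $t$. By (8) and Lemma 5, each contributes at most $C(\mathcal R+1/k)$ on average.

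**Part (a).** For the first state of $Y_t$, use the same reference with $F'=F_g$. By (8), this contributes $O(1)$ on average. For the remaining transitions, use the plant $\theta_g$ under the held feedback $-K_gx$.

At a grid time $r$, the true and reference transitions are Gaussian. Their means differ by
$$hBv_r+h(F-F_g)x_r+O(h^2)(\|x_r\|+\|v_r\|).$$
Their covariances are both $h(I+O(h))$. They differ by $O(h^2/\Lambda)$, because $\|A-A_g\|\le C/\Lambda$. The covariance part of the relative entropy is therefore $O(h^2/\Lambda^2)$, which is $O(h/\tau)$ by (3).

Also, $\|F-F_g\|+h\le C\epsilon$ and $\omega(\theta_g)\|Bv\|^2\le(1+C/\Lambda)\|v\|_R^2$. Consequently, $\omega(\theta_g)$ times the relative entropy of this transition is at most
$$\Big(1+\frac\delta2\Big)\frac h2\|v_r\|_R^2+C_\delta\frac h\tau\big(1+\|x_r\|^2\big).$$
Each transition belongs to at most $(\tau+2n)/h$ of the $(1-o(1))T/h$ windows. Averaging proves (a). ∎

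## F Proof of Lemma 8

Fix $\theta$. Put $y_i=x_{i\Delta}$ and $z_i=(y_i,\mathbf e_i)$. Composing $m$ held steps gives, for $i\Delta<N$,
$$y_{i+1}-y_i=\Delta\Psi(\theta)z_i+\zeta_i .$$
The $\zeta_i$ are independent centred Gaussians with covariance $\Delta(I+O(\Delta))$. The known function $\Psi$ differs from $(A-BK_0,B)$ by $O(\Delta)$ in $C^1$ norm on bounded sets, so it is bi-Lipschitz on $\Theta$.

Let $\hat\Psi$ be the least-squares estimate, and let $\hat\theta$ minimize $\|\Psi(\cdot)-\hat\Psi\|$ over $\Theta$. Then $\|\hat\theta-\theta\|\le C\|\hat\Psi-\Psi(\theta)\|$. With $V=\frac\Delta N\sum_iz_iz_i^\top$, whenever $V$ is invertible,
$$\hat\Psi-\Psi(\theta)=\Big(\frac1N\sum_i\zeta_iz_i^\top\Big)V^{-1}.$$

The $y_i$ have bounded means and covariances, and $\operatorname{Cov}(y_i)\succeq cI$ once $i\Delta\ge1$. For such $i$ and any vector $e=(e',e'')$, it follows that
$$\mathbb E\langle e,z_i\rangle^2\ge c\big(\|e'\|^2+\langle e'',\mathbf e_i\rangle^2\big).$$
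Hence $cI\preceq\mathbb EV\preceq CI$.

Correlations decay as $e^{-c\Delta|i-j|}$, so the Gaussian vector $(\sqrt{\Delta/N}\,y_i)_i$ has covariance of norm at most $C/N$. For unit $e$, the quantity $\sqrt{e^\top Ve}$ is a 1-Lipschitz function of this vector. Gaussian concentration in finitely many directions, followed by polarization, gives $c'I\preceq V\preceq C'I$ except with probability $Ce^{-cN}$. The exponential martingale inequality for $\sum_i\zeta_iz_i^\top$ now yields
$$\mathbb P(\|\hat\theta-\theta\|>y)\le Ce^{-cNy^2}+Ce^{-cN}.$$

Since $\|\theta_s-\hat\theta\|\le C\epsilon$ and $\tau/\Lambda^2\le N\le\tau$, both bounds on $\theta_s-\theta$ follow. When $\|\theta_s-\theta\|\le C\Lambda^2\epsilon$, the message of $\theta$ occurs in the maximum defining $\lambda_s$. This gives $b_s^2\le2\imath_\tau(\theta)$.

The $O(\Lambda)$ pulses move the state by $O(\Lambda^3\sqrt\Delta)=o(1)$ in total. Their energy is $O(\Lambda^5\Delta/h)=O(\sqrt T)$. The remaining energy before time $2N$ is $O(N)=O(\sqrt T)$.

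Outside a negligible event, the state has norm at most $\Lambda$ up to time $2N$, and frame increments without a pulse have norm $O(\Lambda\sqrt\Delta)$. A pulse adds a vector of norm $(1+o(1))\Lambda^2\sqrt\Delta$. For a non-lead stack with offset $o\in[h,\Delta-h]$, the interval $[(i-1)\Delta+o,\,i\Delta+o]$ contains exactly one possible pulse, the one at $i\Delta$. Thus all bits are read correctly. ∎

## G Proof of Lemma 9

Condition on $\mathcal F_{2N}$, outside the negligible event of Lemma 8. Define a *reference trajectory* which uses (2) with the true message $s$ at every later step, without clipping. Its amplitude is $\bar a$ before $\tau$ and $a(s,D_t)$ afterwards, where $D_t=D_t(s)$ may have either sign. We analyze this trajectory and then show that the algorithm follows it.

For real $z$, let $a_z$ and $\bar v_z$ be the amplitude and the deviation $v$ at the latest grid time. Thus $\bar v_z$ is the value there of
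$$(K-K_s)x+aW^{-1/2}f_s(x)\nu_s.\tag{9}$$

**Step 1: the evolution of the state.** The held feedback $K_s$ has one-step matrix $I+h(F+o(1))$, so it is uniformly exponentially stable. Hence $x_z$ is the sum of a centred Gaussian with bounded covariance, a transient $O(\Lambda e^{-c(z-2N)})$, and a term $O(\bar a\epsilon)$.

Outside a negligible event, the following hold on $[2N,T]$:

- The state and its drift are $O(\Lambda)$, and $\|\bar v_z\|\le C\Lambda^4\epsilon$.
- The state oscillates by $O(\Lambda\sqrt l)$ on every interval of length $l\in\{\Delta,\rho\}$.

For a predictable integrand $\phi$, an interval $J$ and a constant $M$, the exponential martingale inequality gives
$$\mathbb P\Big(\sup_J\|\phi\|\le M,\ \Big|\int_J\langle\phi,dw\rangle\Big|>\Lambda M\sqrt{|J|}\Big)\le2e^{-\Lambda^2/2}.\tag{10}$$
Below we apply (10) to at most $T^C$ integrals, indexed by messages, grid times and intervals $[j\rho,(j+1)\rho]$. We exclude all these negligible events and call the remaining event $\Omega$. Steps 2–5 take place on $\Omega$.

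**Step 2: averaging.** Let $\varphi$ be $f_{s'}$ or $f_sf_{s'}$. There is a periodic function $\Gamma$ with $\Gamma''=2(\varphi-\bar\varphi)$, $|\Gamma'|\le C\rho$ and $|\Gamma|\le C\rho^2$. Apply Itô's formula to $\Gamma$ at the first coordinate of $x$. With (10), it gives on each $J=[j\rho,(j+1)\rho]$
$$\Big|\int_J(\varphi(x_z)-\bar\varphi)\,dz\Big|\le C\big(\rho^2+\Lambda\rho^2+\Lambda\rho^{3/2}\big)\le C\Lambda\rho^{3/2}.$$
Suppose that $\|y_z\|\le M$, and that $y$ oscillates by at most $\eta$ on all but $O(1)$ of these intervals. Freezing $y$ on each interval gives
$$\Big\|\frac1W\int_{t-W}^ty_z\,(\varphi(x_z)-\bar\varphi)\,dz\Big\|\le C\big(M\Lambda^{-11}+\eta\big).\tag{11}$$
In particular, the window average of $f_{s'}(x_z)x_z$ is $O(\Lambda^{-10})$.

**Step 3: the closed-loop estimate.** One held step gives
$$x_{z+h}=e^{hF}x_z+hB\bar v_z+\int_z^{z+h}e^{(z+h-y)A}\,dw_y+O(h^2\Lambda).$$
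Composing $m$ steps yields
$$x_{r+\Delta}-x_r-\Delta\Phi(F)x_r=\int_r^{r+\Delta}\big(M_z\,dw_z+B\bar v_z\,dz\big)+O\big(\Delta^2\Lambda^4\epsilon+\Delta h\Lambda\big),\tag{12}$$
where $M_z=I+O(\Delta)$ is deterministic given $\theta$ and $r$.

Let $X$ be the window average of $x_zx_z^\top$. Itô's formula for $xx^\top$, Step 1 and (10) give $FX+XF^\top+I=o(1)$. Thus
$$X=\int_0^\infty e^{rF}e^{rF^\top}dr+o(1)\succeq cI.$$
The corresponding average over frames differs from $X$ by $O(\Lambda^2\sqrt\Delta)$.

Multiply (12) by $x_r^\top/W$ and sum over frames. The drift contributes $O(\Lambda^5\epsilon)$, the martingale contributes $O(\Lambda^2\epsilon)$, and the remainder is smaller by (3). Hence
$$\|\hat F_t-\Phi(F)\|\le C\Lambda^5\epsilon.\tag{13}$$
The last penalty in $U_t(s')$ therefore equals $g(s')+O(\Lambda^{-5})$, where
$$g(s')=\frac{\|\Phi(F)-\Phi(F_{s'})\|}{\Lambda^{10}\epsilon}\ge\frac{\|F-F_{s'}\|}{2\Lambda^{10}\epsilon}.$$

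**Step 4: the evolution of the scores.** Define
$$\xi_t(s')=W^{-1/2}\int_{t-W}^tf_{s'}(x_z)\,\langle q_{s'},dw_z\rangle .$$
By (10),
$$|\xi_t(s')|\le\Lambda,\qquad |\xi_t(s')-\xi_{t'}(s')|\le2\Lambda\sqrt{|t-t'|/W}.\tag{14}$$

Substitute (9) and (12) into the score. Replace each sampled state by $x_z$, and $M_z$ by $I$. Within a frame interval, a watermark changes by at most $C\rho^{-5}\Lambda\sqrt\Delta\le C\Lambda^{-29}$. These replacements therefore cost $O(\Lambda^{-23})$, by (13) for the drift terms and (10) for the stochastic term. The remainder in (12) contributes $O(\Delta\Lambda^4+\Lambda^3\epsilon)$.

The terms linear in the state contribute
$$\sqrt W\,q_{s'}^\top\big(\Phi(F)-\hat F_t+B(K-K_s)\big)\,\frac1W\int_{t-W}^tf_{s'}(x_z)x_z\,dz=O(\Lambda^{-5}),$$
by Step 2 and (13). We obtain, uniformly in $s'$ and $t$,
$$U_t(s')=\xi_t(s')+\frac{\langle q_{s'},B\nu_s\rangle}W\int_{t-W}^ta_zf_s(x_z)f_{s'}(x_z)\,dz-b_{s'}-g(s')+O(\Lambda^{-5}).\tag{15}$$

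By (14) and (15), $|D_t-D_{t'}|\le C\Lambda^{-5}$ whenever $|t-t'|\le2\rho$. The amplitude is $\bar a$-Lipschitz in the margin. So it oscillates by $O(1/\Lambda)$ on each interval of length $\rho$, except at time $\tau$. We may therefore apply (11) with $y=a$ to the integral in (15).

Let $\langle a\rangle_t$ be the average of $a$ over $[t-W,t]$. Using (1) and $\langle q_s,B\nu_s\rangle=1+O(\Lambda^2\epsilon)$, we get
$$D_t=\langle a\rangle_t+\Xi_t+O(1/\Lambda),\tag{16}$$
where
$$\Xi_t=\xi_t(s)-b_s-\max\Big\{0,\max_{s'\ne s}\big(\xi_t(s')-b_{s'}-g(s')\big)\Big\}.$$
By (14), $|\Xi_t|\le3\Lambda$ and $|\Xi_t-\Xi_{t'}|\le4\Lambda\sqrt{|t-t'|/W}$.

**Step 5: the message is never lost.** Since $\langle a\rangle_\tau=\Lambda^4$, we have $D_\tau>1$. Suppose that $D_t\le0$ at a later grid time, and let $t_0<t$ be the last grid time with $D_{t_0}>1$. The amplitude equals $\bar a$ on $[t_0+h,t]$. On the other hand, (16) gives $\langle a\rangle_t\le4\Lambda$. Therefore
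$$t-t_0\le5W\Lambda^{-3},$$
and so $|\Xi_t-\Xi_{t_0}|\le C\Lambda^{-1/2}$.

After time $t_0+h$, the amplitudes entering the window are maximal. Hence $\langle a\rangle_t\ge\langle a\rangle_{t_0}-\bar ah/W$. Now (16) gives $D_t\ge D_{t_0}-o(1)>0$, a contradiction.

Thus $s$ always has the strictly highest score. Clipping is inactive by Step 1. By induction over grid times, the algorithm follows the reference trajectory on $\Omega$.

**Step 6: boosts are rare.** We always have $\langle a\rangle_t\ge b_s+3r_0$. By (16), on $\Omega$ the event $D_t<2$ requires
$$\xi_t(s)<-r_0\qquad\text{or}\qquad\xi_t(s')>b_{s'}+g(s')+r_0\ \text{ for some }s'.$$
By (14), only messages with $g(s')\le\Lambda$ can occur. They satisfy $\|F_{s'}-F\|\le2\Lambda^{11}\epsilon$.

The weights $\lambda_{s'}$ of these messages sum to at most $\Lambda^C$. Indeed, the maxima defining them involve only $\Lambda^C$ cells of $F$, and the weights $\lambda^0$ sum to at most one in each cell. Each such weight occurs in at most $\Lambda^C$ maxima, and the floors $|\mathcal S|^{-1}$ total at most one.

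Each $\xi_t(s')$ is the terminal value of a continuous martingale with quadratic variation at most one. It therefore exceeds $b_{s'}+r_0$ with probability at most $\lambda_{s'}e^{-r_0^2/2}$. For $C_1$ large enough,
$$\mathbb P(D_t<2,\ \Omega\mid\mathcal F_{2N})\le(1+\Lambda^C)\,e^{-r_0^2/2}\le\bar a^{-2}.$$
By Lemma 8, for $t\ge\tau$,
$$\mathbb E[a_t^2\mathbf 1_\Omega\mid\mathcal F_{2N}]\le(b_s+3r_0)^2+1\le2(1+\delta)\,\imath_\tau(\theta)+C_\delta\log\Lambda.\tag{17}$$

**Step 7: the total cost.** On $\Omega$, the period $[2N,\tau)$ contributes $O(\Lambda^8)$, by Step 1. For $t\ge\tau$, (9) gives
$$\|v_t\|_R^2\le(1+\delta)\,\omega(\theta_s)\,a_t^2/W+C_\delta\|\theta_s-\theta\|^2\|x_t\|^2 .$$
Here $\omega(\theta_s)=(1+o(1))\omega(\theta)$ and $W\ge(1-3\delta)\tau$. The reference state has bounded conditional second moment at these times. Apply (17) and Lemma 8, and use $T/N\le\sqrt T+T/(\delta\tau)$. This gives the claimed bound outside the negligible events.

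Finally, clipping and the stability of $K_0$ imply $\mathbb E\|v_t\|^4\le CT^4$ for the actual trajectory. By Cauchy–Schwarz, the negligible events contribute $o(1)$. ∎

## H Proof of Proposition 3 and Corollary 4

**Proof of Proposition 3.** Let $\mathsf P$ be the law of a $C^1$ function of $z$ that has constant rank $d$ on the given open set. Fix $\eta>0$. After removing probability $\eta$, we may restrict $z$ to a compact subset on which its density is bounded. Let $\mathsf P'\le\mathsf P$ be the resulting image measure.

The constant rank theorem, applied in finitely many charts, gives a constant $M$ with two properties. The measure $\mathsf P'$ is supported on at most $M\tau^{d/2}$ cells, and it gives each cell mass at most $M\tau^{-d/2}$.

By the first property, cells of $\mathsf P$-mass below $\eta M^{-1}\tau^{-d/2}$ have total $\mathsf P'$-mass at most $\eta$. There are at most $\eta M^{-1}\tau^{d/2}$ cells of $\mathsf P$-mass above $M\eta^{-1}\tau^{-d/2}$. By the second property, these also have total $\mathsf P'$-mass at most $\eta$. Hence $-\log\mathsf P(\text{cell})-\frac d2\log\tau$ is bounded in probability.

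Apply this to $(F,K)$, which has rank $d_1$, and to $F$. It follows that $\imath_\tau/\log\tau\to(d_1-d_2)/2$ in probability. Counting cells gives $\mathbb P(\imath_\tau>C\log\tau+y)\le e^{-y}$, so the convergence also holds in $L^1$. Multiply by the bounded function $\omega$ and take expectations. ∎

**Proof of Corollary 4.** For part 1, Theorem 1 and Proposition 3 give, uniformly over admissible $h\in[k^{-0.6},k^{-0.4}]$,
$$\frac{\mathrm{Reg}}T=(1+o(1))\Big(\alpha h+\frac{\beta\log(kh)}{kh}\Big).$$
For larger $h$, Lemma 5(a) gives $\mathrm{Reg}/T=\Omega(k^{-0.4})$. For smaller $h$, add frames until $\tau\sim k^{0.4}$. This cannot increase the optimal regret, and Theorem 1 again gives $\Omega(k^{-0.4})$.

The minimum therefore has $h=k^{-1/2+o(1)}$, where $\log(kh)\sim\frac12\log k$. Minimizing $\alpha h+\beta\log k/(2kh)$ proves part 1.

For part 2, the lower bound follows from Theorem 2 and Proposition 3. The upper bound follows from Theorem 1 with $h=T^{-1/2}$ and $m=\lfloor\sqrt T(\log T)^{-300}\rfloor$. ∎
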